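\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\out}{\mathsf{out}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\Enrol}{\mathsf{Enrol}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\ready}{\mathsf{ready}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\Mail}{\mathsf{Mail}}
\newcommand{\none}{\mathsf{none}}

\title{Asynchronous Computability with Secrecy on Simplicial Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

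\begin{document}
\maketitle

\begin{abstract}
A simplicial secrecy model prescribes what agents know and what they must not know. We determine when a finite prescription of this kind can be met by an asynchronous protocol that tolerates crashes. There are $n\ge2$ agents with private coins. They communicate through read/write registers, follow the protocol, see only the values they read, and must always terminate if at most $t$ of them crash, where $1\le t<n$.

A protocol solves a task \emph{exactly} if each coalition considers possible precisely those outcomes that the task permits together with the coalition's own inputs and outputs. We prove that a finite task is exactly solvable if and only if it is solvable and, for each input, its permitted outputs form a strongly connected complex. An exact solution preserves every formula of the logic of knowledge, distributed knowledge and secrecy.

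This guarantee is possibilistic and uses uncertainty about the schedule. For tasks without inputs we also characterize perfect probabilistic privacy against coalitions of size at most $k$, when the schedule of reads and writes is fixed in advance and known. If $t+k<n$, a finite distribution with rational probabilities can be sampled privately under every such schedule if and only if its support is strongly connected. If $t+k\ge n$, this is possible if and only if it is a product distribution.
\end{abstract}

\section{Introduction}

\subsection{Motivation: from describing secrets to keeping them}

In a simplicial model, vertices are local states and facets are global states. Wang~\cite{wang} recently added secrecy to this semantics. Certain events are designated as secrets at a vertex, and a frame condition requires that no other agent can be sure of them. The resulting logic is complete for two or more agents, but it is static. Coalitions, failures and protocol executions are left there as three directions for further work.

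These directions meet in one question. Suppose that a model describes what the agents should know at the end of a computation, and what should remain hidden. Can agents who may crash bring about exactly this state of knowledge?

\subsection{Why solvability is not enough}

The asynchronous computability theorem~\cite{hs} characterizes wait-free solvability by a simplicial map from a subdivision of the input complex to the output complex. Read epistemically~\cite{glr}, such a map ensures that the agents know \emph{at least} what the task requires. It places no upper bound on their knowledge. Indeed, the protocols used in that theory begin by publishing the inputs.

To preserve ignorance, the map must also have a lifting property: every alternative that the task leaves open to a coalition must come from an execution that the coalition cannot distinguish from the actual one. Hiding the inputs does not achieve this. An agent also learns something about timing. For example, it may learn that another agent probably ran first, and it can combine this with its own output to exclude outcomes that the task permits.

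\subsection{Main idea of the paper}

Wang's completeness proof removes an auxiliary colour by splitting the global state into additive shares. We use additive shares to remove a trusted party from a computation.

First, the agents solve the task without seeing the solution, which is a facet determined by their hidden inputs and by the schedule. Then every agent tries to act as a dealer and move this facet, one vertex at a time, to a hidden target. A sum of private shares determines which dealer is effective. A dealer who finishes early can leave the memory looking as though it had done nothing. Consequently, a coalition can never exclude that the outcome has been moved to any other facet consistent with its own inputs and outputs.

\subsection{Main results and contributions}

Throughout, tasks are finite, $n\ge2$ and $1\le t<n$. Agents follow the protocol and see only the registers they read.
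\begin{enumerate}
\item A task has an exact $t$-resilient solution if and only if it has a $t$-resilient solution and the permitted outputs for each input are strongly connected (Theorem~\ref{thm:main}). One protocol protects against all coalitions. The protection is possibilistic, and the schedule is not observed.
\item Whether a task can be solved while keeping the secrets of a given simplicial secrecy model reduces to finitely many ordinary solvability questions (Corollary~\ref{cor:policy}). A finite secrecy model can be produced exactly, starting from no inputs, if and only if it is strongly connected (Corollary~\ref{cor:attain}).
\item For sampling rational distributions without inputs, we characterize perfect probabilistic privacy against $k$ agents under schedules of reads and writes that are fixed in advance. All distributions with strongly connected support, and no others, are attainable when $t+k<n$. Only product distributions are attainable when $t+k\ge n$ (Theorem~\ref{thm:prob}).
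\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} gives the definitions. Section~\ref{sec:sealed} implements computation on hidden data. Section~\ref{sec:main} proves the main theorem, Section~\ref{sec:prob} treats probabilistic secrecy, and Section~\ref{sec:conclusion} lists open problems.

\section{Related Work}\label{sec:related}

\subsection{Secrecy and simplicial epistemic logic}

Halpern and O'Neill~\cite{ho} study possibilistic and probabilistic secrecy in systems of runs, and Xiong and \AA gotnes~\cite{xa} study secrets as a modality. Simplicial epistemic models and their connection with tasks are due to Goubault, Ledent and Rajsbaum~\cite{glr}. We use the secrecy models of Wang~\cite{wang}. Our lifting property is the usual back condition of a bounded morphism, and Proposition~\ref{prop:transfer} follows the proof of Wang's share representation theorem. The question of which states of knowledge are attainable goes back to Halpern and Moses~\cite{hm}.

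\subsection{Asynchronous computability}

Herlihy and Shavit~\cite{hs} characterize wait-free solvability, and Gafni, Kuznetsov and Manolescu~\cite{gkm} extend the method to other models. The necessity of connected output sets under one crash is classical~\cite{mw,bmz}. It rests on the valency argument of~\cite{flp,la}, of which we need a version that is uniform in the coins. Albouy et al.~\cite{alb1,alb2} require every permitted \emph{set} of output values to occur, and relate this to the connectivity of a graph of output sets. None of these characterizations limits what the agents learn.

\subsection{Private computation}

Section~\ref{sec:sealed} uses the circuit evaluation method of Goldreich, Micali and Wigderson~\cite{gmw} with Beaver's precomputed oblivious transfer~\cite{beaver}. What we add there is an implementation by registers in which no agent waits. Ben-Or, Canetti and Goldreich~\cite{bcg} develop asynchronous secure computation over private channels. Their protocols tolerate a bounded fraction of faults and use randomized agreement, which is unavailable when every execution must terminate. Attiya et al.~\cite{attiya} prevent leaks to honest-but-curious processes in wait-free auditable objects, with a notion of leakage based, like ours, on indistinguishable executions. The invariance argument in Proposition~\ref{prop:product} is in the spirit of lower bounds for fair coin flipping and fair sampling~\cite{cleve,ap}.

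\subsection{Position of the present work}

The main new statement is the sufficiency direction of Theorem~\ref{thm:main}. For a solvable task, the classical connectivity condition is the only obstacle to exact knowledge, even if all agents but one may crash. We know of no earlier characterization of task solvability with secrecy in this model, nor of the sampling dichotomy in Theorem~\ref{thm:prob}.

\section{Models, Tasks and Protocols}\label{sec:model}

\subsection{Simplicial secrecy models}

Fix a set $A$ of $n\ge2$ agents. A \emph{complex} is a pure $A$-chromatic simplicial complex. We identify it with its non-empty set of facets and write a facet as a tuple $X=(X_a)_{a\in A}$, where $X_a$ is the vertex of colour $a$. For $B\subseteq A$, let $X_B$ be the restriction to $B$, and write $X\sim_B Y$ if $X_B=Y_B$.

\begin{definition}[Strong connectivity]
A \emph{gallery} is a finite sequence of facets in which consecutive terms differ in at most one colour. A complex is \emph{strongly connected} if any two of its facets are joined by a gallery in it.
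\end{definition}

\begin{definition}[Simplicial secrecy model~\cite{wang}]
A \emph{simplicial secrecy model} is a complex with a valuation on facets and, for each vertex $v$ of each colour $a$, a family $N_a(v)$ of sets of facets such that:
\begin{itemize}[leftmargin=3.2em]
\item[(SN)] if $U\in N_a(X_a)$ and $b\ne a$, then some facet $Y\sim_{\{b\}}X$ lies outside $U$.
\end{itemize}
\end{definition}

Formulas are built from atoms by Boolean connectives and the operators $D_B$ and $S_a$. The formula $D_B\varphi$ holds at $X$ if $\varphi$ holds at every $Y\sim_BX$, and $K_a$ abbreviates $D_{\{a\}}$. The formula $S_a\varphi$ holds at $X$ if $K_a\varphi$ holds there and the truth set $\llbracket\varphi\rrbracket$ belongs to $N_a(X_a)$.

\subsection{Tasks and protocols}

\begin{definition}[Task]
A \emph{task} over a finite input complex $I$ is a finite complex $T$ whose vertices are pairs (input vertex, output value), such that taking first components defines a surjection $\pi:T\to I$. The \emph{fibre} over $X\in I$ is $T_X=\pi^{-1}(X)$. A task is \emph{without inputs} if $I$ has one facet.
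\end{definition}

Agents communicate through atomic single-writer, multi-reader registers, all initially $\bot$. In a \emph{protocol}, agent $a$ receives its input vertex and a private \emph{tape} $\omega_a$ from a finite set. It then runs a deterministic program, and it outputs a vertex when it halts. Its \emph{view} consists of its input, its tape and the sequence of values it has read. Nothing is ever forgotten.

Each agent alternates writes and reads, beginning with a write. Dummy operations are allowed, so this convention does not restrict the attainable knowledge or outputs. It matters only in Section~\ref{sec:prob}, where it means that a schedule fixes the order of reads and writes. Steps of a halted agent have no effect.

A \emph{schedule} is an infinite sequence of agents. It is \emph{fair} if every agent occurs infinitely often. A protocol is \emph{$t$-resilient} if, for all inputs and tapes, whenever at most $t$ agents occur only finitely often, all the others halt. The case $t=n-1$ is called \emph{wait-free}. A \emph{run} is an execution under a fair schedule. The \emph{protocol complex} $P$ is the set of tuples of final views in runs, and $\out(p)$ is the tuple of outputs in $p\in P$.

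\begin{definition}[Exact solution]\label{def:exact}
A protocol \emph{solves} $T$ if every run on input $X$ has its output in $T_X$. It solves $T$ \emph{exactly} if, in addition, for all $p\in P$, $B\subseteq A$ and $Y'\in T$,
\[
Y'\sim_B\out(p)\quad\Longrightarrow\quad\text{there is $p'\in P$ with $p'\sim_Bp$ and $\out(p')=Y'$.}
\]
\end{definition}

The case $B=\emptyset$ says that every facet of $T$ occurs. Every finite execution extends to a run, and an initial part of a view excludes no more than the whole view. Thus the definition also limits what crashed agents learn.

\begin{remark}
Agents are honest but curious: a coalition pools its views, but it makes no reads beyond those in the protocol. Since reads leave no trace, reading one of two registers is a form of oblivious transfer, and our protocols depend on this. With private channels alone, some functions cannot be computed privately against half of the agents even without crashes~\cite{ck}. We make no computational assumptions, and the agents start with no shared randomness.
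\end{remark}

\subsection{A running example}

\begin{example}[Dealing cards]\label{ex:cards}
Take a deck of $m$ distinct cards and hand sizes $m_a\ge1$ with $\sum_am_a\le m$. Let $T$ consist of all tuples of pairwise disjoint hands of these sizes. As a task without inputs, $T$ is trivial to solve: output a fixed deal. An exact solution must instead leave every coalition as ignorant as it would be after a deal by a trusted party.

If $\sum_am_a=m$, any $n-1$ hands determine the last, so $T$ is not strongly connected. If a card is left over, exchanging it with a card in a hand changes only one colour. Transpositions with one spare position generate all permutations of the deck, so $T$ is strongly connected.
\end{example}

\subsection{Immediate semantic consequences}

\begin{proposition}[Transfer]\label{prop:transfer}
Suppose that $T$ carries a simplicial secrecy model and that a protocol solves $T$ exactly. Give $p\in P$ the valuation of $\out(p)$, and put
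\[
N_a(p_a)=\{\out^{-1}(U)\mid U\in N_a(\out(p)_a)\}.
\]
Then $P$ is a simplicial secrecy model, and $p$ and $\out(p)$ satisfy the same formulas.
\end{proposition}

\begin{proof}
A view determines its output, so the neighborhoods are well defined and $\out$ preserves each $\sim_B$. Exactness lifts the witnesses for (SN) to $P$. For formulas we use induction. The case of $D_B$ follows from preservation of $\sim_B$ and exactness. For $S_a\varphi$, the truth set of $\varphi$ in $P$ is the preimage of its truth set in $T$. Since $\out$ is onto, distinct sets have distinct preimages, so the two neighborhood conditions agree.
\end{proof}

\section{Sealed Evaluation}\label{sec:sealed}

This section shows that an agent can evaluate a function of other agents' private data without waiting for them and without learning more than the value.

\subsection{Ideal protocols}

Let $z_a$ denote the input and tape of $a$. An \emph{ideal protocol} may use two subroutines.
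\begin{itemize}
\item $\Enrol$ is called once by each agent $a$. The agent sets a register $\ready_a$, reads every $\ready_c$, and writes the set $F_a$ of agents that it found ready. It is then \emph{enrolled}. A fixed number of dummy steps precedes each of the two writes.
\item $\Eval(C,g)$ may be called only when all members of $C\subseteq A$ are enrolled. Here $g$ is any function of $z_C$ with values in a fixed finite set. The caller reads $F_c$ for $c\in C$, takes a fixed number of dummy steps, and receives $g(z_C)$, which becomes part of its view.
\end{itemize}
The number of calls to $\Eval$ must be bounded.

\subsection{Implementation by additive shares}

\begin{lemma}[Sealed evaluation]\label{lem:sealed}
For every ideal protocol, with suitable numbers of dummy steps, there is an ordinary protocol with additional private tapes that has the following properties for all inputs, ideal tapes and schedules.
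\begin{enumerate}
\item Whatever the additional tapes are, the ordinary and ideal executions agree apart from the dummy steps. In particular, they have the same evaluation results and outputs.
\item For uniformly random additional tapes and every $B\subseteq A$, the distribution of the final joint view of $B$ is determined by its final joint view in the ideal run.
\end{enumerate}
\end{lemma}

\begin{proof}
By making one call for each bit, we may assume that $g$ is Boolean. There are finitely many pairs $(C,g)$. Fix a circuit over $\mathbb F_2$ for each, and let $m$ bound the number of product gates. For every caller and every call number we use an independent copy of the following construction.

\emph{Preparation.} For each ordered pair $(c,c')$ of distinct agents, $c'$ draws a key bit and $2m$ pairs of bits $(v,\beta)$, and $c$ draws one bit $u$ for each pair. Before setting $\ready_{c'}$, agent $c'$ writes the key and all the bits $\beta$ and $\beta+v$, each in its own register. If $c$ finds $c'$ ready, it reads the key and, for each pair, only the register holding $\alpha=\beta+uv$.

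Of any two enrolled agents, at least one found the other ready, since each writes before reading. The sets $F_c$ therefore determine, by a fixed rule, a direction in which this exchange took place for each two members of $C$. Only that direction is used. The two members then have a common key and $2m$ correlations $(u,\alpha),(v,\beta)$ with $\alpha+\beta=uv$.

\emph{A conversation.} Imagine that the members of $C$ evaluate the circuit by public announcements, keeping an additive share of each wire. An input bit is held by its owner, with all other shares zero. Constants are held by a fixed member, and sums are computed locally. A product of two shared bits consists of local terms and two cross terms for each two members. For a cross term $xy$, take a fresh correlation, and let $x$ be the factor known to the holder of $(u,\alpha)$. The two members announce $x+u$ and $y+v$ and take the shares
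\[
x(y+v)+\alpha\qquad\text{and}\qquad(x+u)v+\beta,
\]
whose sum is $xy$. At the end, each member announces its share of the output plus all its keys with other members of $C$. These announcements sum to $g(z_C)$.

\emph{Tables.} Each announcement of $c$ depends on data that $c$ has before writing $F_c$, and on a finite argument consisting of $(C,g)$, the directions and the earlier announcements. Before writing $F_c$, agent $c$ tabulates its announcement for every possible argument, one register per entry. The caller reconstructs the conversation by reading the appropriate entries in turn. These operations take boundedly many steps and replace the dummy steps. This proves~(1).

\emph{Privacy.} We describe how to sample the view of $B$ from its ideal view. The additional tapes of $B$ are uniform. Bits read during preparation from members of $B$ are determined by those tapes. Bits read from outsiders are independent and uniform. This accounts for every copy except those used in a call by a member of $B$.

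Consider such a call, and put $H=C\setminus B$. Given the data sampled so far, the masks $u,v$ held by $H$ and the keys between members of $H$ are still independent and uniform. For a mask $v$, this holds because $B$ has seen at most $\beta+uv$, with $\beta$ uniform. Each announcement by $H$ at a product gate uses a fresh mask, so it is uniform given the earlier announcements. Announcements by $B$ are computed from its own data. Finally, if $H\ne\emptyset$, the keys within $H$ make the last announcements of $H$ uniform subject to their sum. That sum is determined by $g(z_C)$ and the last announcements of $B\cap C$. The copies are independent given the ideal run, which proves~(2).
\end{proof}

\begin{corollary}\label{cor:ideal}
If a $t$-resilient ideal protocol solves $T$ exactly, then so does a $t$-resilient ordinary protocol.
\end{corollary}

\begin{proof}
Resilience and outputs are preserved by~(1). By~(2), two ideal runs with the same view of $B$ give rise to the same set of ordinary views of $B$.
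\end{proof}

\section{Necessity and Sufficiency}\label{sec:main}

\subsection{Necessity}

Fix a $1$-resilient protocol and an input. For a fair schedule $\sigma$, let $Y^\sigma(\omega)$ be the output on the tape vector $\omega$. Call $\sigma$ and $\sigma'$ \emph{linked} if there is an agent $a$ such that, for all $\omega$, the outputs $Y^\sigma(\omega)$ and $Y^{\sigma'}(\omega)$ agree outside $a$. The next lemma is the valency argument of~\cite{flp,la}, applied to all tapes simultaneously.

\begin{lemma}[Connectivity of schedules]\label{lem:chain}
Any two fair schedules are joined by a finite chain of linked fair schedules.
\end{lemma}

\begin{proof}
Consider the equivalence relation generated by linking. For a finite word $w$ over $A$, let $\val(w)$ be the set of classes of fair schedules that begin with $w$. Call $w$ \emph{decided} if $\val(w)$ is a singleton. There are finitely many tapes, so every fair schedule has a prefix after which all agents have halted on all tapes. Such a prefix is decided.

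We use the following observation. Suppose that, on every tape vector, $w$ and $w'$ lead to the same memory and the same states of all agents except one fixed agent. Then $\val(w)\cap\val(w')\ne\emptyset$. Indeed, by resilience we may extend both words by the same steps of the other agents until these have halted on all tapes. Any fair continuations are then linked.

We claim that if $w$ is undecided and $a\in A$, then some $wua$ is undecided. Suppose not. Every class in $\val(w)$ is the value of some $wua$, as we see by choosing $wu$ so that everyone has halted. Hence $\val(wua)$ is not constant in $u$, and there are $v=wu$ and $b\in A$ with $\val(va)\ne\val(vba)$. Since $vaa$ extends $va$, we have $b\ne a$. So $\val(vab)$ and $\val(vba)$ are different singletons.

The word $v$ determines whether the next steps of $a$ and $b$ are reads or writes. Steps of the same kind commute, because each register has one writer. If the kinds differ, the order affects only the state of the reader. Both cases contradict the observation, and the claim follows.

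If the empty word were undecided, applying the claim to the agents in cyclic order would give a fair schedule without a decided prefix. Hence there is only one class.
\end{proof}

\begin{proposition}\label{prop:nec}
The outputs of a $1$-resilient protocol on a fixed input form a strongly connected complex.
\end{proposition}

\begin{proof}
For fixed $\omega$, Lemma~\ref{lem:chain} joins all the outputs $Y^\sigma(\omega)$ by galleries of outputs. If $\omega$ and $\omega'$ differ only in the tape of $a$, choose $\sigma$ so that $a$ starts after all other agents have halted. Then $Y^\sigma(\omega)$ and $Y^\sigma(\omega')$ agree outside $a$. Now change the tapes one at a time.
\end{proof}

\subsection{Separating timing from inputs}

A \emph{rule} for $a$ is a pair $(C,\delta)$, where $a\in C\subseteq A$ and $\delta$ maps $\{X_C\mid X\in I\}$ to the vertices of $T$ of colour $a$. There are finitely many rules.

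\begin{lemma}[Timing protocol]\label{lem:timing}
If $T$ has a $t$-resilient solution, then there is a $t$-resilient protocol $\Theta$, using neither inputs nor tapes, that returns a rule $(C_a,\delta_a)$ to each agent $a$ such that in every run:
\begin{enumerate}
\item all members of $C_a$ have begun $\Theta$ when $a$ finishes it;
\item the sets $C_a$ are linearly ordered by inclusion;
\item $(\delta_a(X_{C_a}))_{a\in A}\in T_X$ for every $X\in I$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use an atomic snapshot object, in which each agent can update its own component and can scan all components atomically. It has a wait-free implementation from our registers~\cite{afek}.

Fix the tapes of a solution $\Pi$. The agents simulate one copy of $\Pi$ for each $X\in I$. The component of $a$ holds its registers in all copies. In each round, $a$ performs its next write in all copies by one update, and then its next read in all copies by one scan. Copies in which it has halted are left unchanged. It stops after the first round at whose end it has halted in every copy.

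The order of updates and scans gives one schedule common to all copies. Agents that have stopped may be regarded as taking idle steps. Since $\Pi$ is $t$-resilient and $I$ is finite, $\Theta$ is $t$-resilient.

Let $C_a$ be the set of non-empty components in the last scan of $a$. Properties (1) and (2) follow from atomicity. Up to that scan, only members of $C_a$ have taken simulated steps. Hence the output of $a$ in copy $X$ depends only on $X_{C_a}$, and this defines $\delta_a$. Property (3) holds because copy $X$ is a run of $\Pi$ on $X$.
\end{proof}

\subsection{The hidden-dealer protocol}

Assume that $T$ has a $t$-resilient solution and strongly connected fibres. We construct an ideal protocol that solves $T$ exactly.

Fix a sequence of colours $c_1,\dots,c_\ell$ that runs through $A$ cyclically $|T|$ times. For any two facets $Y,Z$ in one fibre, fix a gallery $\gamma(Y,Z)$ from $Y$ to $Z$ in that fibre, with $\ell$ steps, whose $i$th step changes at most the colour $c_i$. Such a gallery is obtained from a shortest one by repeating terms.

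\paragraph{Registers.} Each agent $a$ has a register for its rule and a register $\go_a$. For all $h,b\in A$, including $h=b$, agent $h$ owns two \emph{flags} $W^1_{hb},W^2_{hb}$ and a \emph{mailbox} $\Mail_{hb}$. Only $b$ reads these three registers. A flag is \emph{down} if it holds $\bot$, and \emph{up} if it holds the list of all $n$ rules.

\paragraph{Tapes.} Give each of the finite sets
\[
G=A\times T,\qquad Q=\{0\}\sqcup\{\text{vertices of }T\},\qquad R=\{0,\dots,\ell\}\times(Q\sqcup\{\none\})
\]
the structure of a cyclic group, with $0$ neutral in $Q$. The tape of $a$ consists of:
\begin{itemize}
\item a \emph{share} $r_a\in G$;
\item \emph{keys} $\kappa^a_{hb}\in Q$ for all $h,b\in A$;
\item \emph{pads} $\rho_{ab}\in R$ for all $b\in A$;
\item a \emph{pattern} $L_a\subseteq\{1,2\}\times A$, listing the flags that $a$ will lower.
\end{itemize}
A pattern is \emph{loud} if it contains no pair $(2,b)$. Agent $a$ \emph{mails} $x\in R$ to $b$ by writing $x+\rho_{ab}$ in $\Mail_{ab}$.

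\paragraph{Hidden data.} The following objects are functions of the input $X$, the tapes and the rules. The \emph{base} is the facet $Y^0=(\delta_b(X_{C_b}))_{b\in A}$. The \emph{plan} is $(d,Y^*)=\sum_ar_a$, and $d$ is the \emph{dealer}. The plan is \emph{valid} if $Y^*\in T_X$ and
\begin{equation}\label{eq:valid}
L_d\text{ is loud},\qquad\text{or}\qquad Y^*_b=Y^0_b\text{ for all $b$ with }d\notin C_b.
\end{equation}
The \emph{target} $Z$ is $Y^*$ if the plan is valid, and $Y^0$ otherwise. Write $\gamma(Y^0,Z)=(Y^0,\dots,Y^\ell)$. For $h\in C_b$, the \emph{note} from $h$ to $b$ is
\[
\eta_{hb}=\sum_{c\in C_b}\kappa^c_{hb}+\begin{cases}Z_b&\text{if }h=d,\\0&\text{otherwise.}\end{cases}
\]
The last summand is its \emph{plaintext}. For $h\notin C_b$, put $\eta_{hb}=\none$.

\paragraph{The program of agent $a$.} A \emph{check} reads all registers $\go_b$. It is passed if none is set. If a check is not passed, the agent proceeds at once to Stage~3. Each stage is padded to an even number of steps.

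\begin{description}
\item[Stage 1.] Mail $(0,\none)$ to every agent. Call $\Enrol$. Run $\Theta$ and write the resulting rule. Read all rule registers.
\item[Stage 2.] Skip this stage if some rule was missing. Otherwise:
\begin{enumerate}[label=(\alph*)]
\item Raise all flags $W^j_{ab}$, and perform check $0$.
\item For $i=1,\dots,\ell$, mail $(i,\none)$ to $c_i$ and perform check $i$.
\item Obtain the notes $(\eta_{ab})_{b\in A}$ by an evaluation over $A$. Mail $(\ell,\eta_{ab})$ to every $b$. Then lower the flags $W^j_{ab}$ with $(j,b)\in L_a$.
\end{enumerate}
\item[Stage 3.] Set $\go_a$. Read $W^1_{ha}$ for all $h$. If all are down, read $W^2_{ha}$ for all $h$. The agent is \emph{alerted} if it has found a flag up.
\begin{itemize}
\item If alerted, read $\Mail_{ha}$ for all $h$. By an evaluation over $A$, obtain $Y^i_a$, where $i$ is the first component of the message read from the dealer, after its pad is removed.
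\item If not alerted, read $\Mail_{ha}$ for $h\in C_a$. By an evaluation over $C_a$, obtain the first non-zero plaintext of a note in these messages, or $\delta_a(X_{C_a})$ if there is none.
\end{itemize}
Output the vertex obtained.
\end{description}

The rules and mailbox contents that the caller has read are parameters of the evaluated function. In Stage~3, pads and keys are removed inside the evaluation, and only one vertex is returned.

All evaluations are permitted. An agent that performs Stage~2 or is alerted has seen all $n$ rules, so everyone is enrolled. The members of $C_a$ are enrolled by Lemma~\ref{lem:timing}(1), and they hold all pads and keys needed in the last case. For the same reasons, a mailbox is never read before its first write. Apart from $\Theta$, the program has bounded length, so it is $t$-resilient.

\subsection{Correctness lemma}

An agent \emph{completes} if it passes all the checks $0,\dots,\ell$.

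\begin{lemma}[Correctness]\label{lem:correct}
In every run, one of the following holds.
\begin{enumerate}[label=(\Alph*)]
\item The dealer skips Stage~2 or fails check $0$, and the output is $Y^0$.
\item The dealer passes check $0$ but does not complete. Every agent $b$ finds $W^1_{db}$ up, and the output is one of the facets $Y^i$.
\item The dealer completes, and the output is $Z$.
\end{enumerate}
In particular, the protocol solves $T$.
\end{lemma}

\begin{proof}
If $d$ passes a check, then all its earlier writes precede all reads in Stage~3, since each agent sets its $\go$ register before those reads.

In case (A), the dealer mails only $(0,\none)$, and notes from other agents have plaintext $0$. Every agent outputs its base vertex, whether alerted or not.

In case (B), let $i\ge1$ be the check that fails. The flags of $d$ are raised before any flag is read and are never lowered, so everyone is alerted. An agent $b\ne c_i$ receives the last position $j<i$ with $c_j=b$, or $0$ if there is none. It outputs $Y^j_b=Y^{i-1}_b=Y^i_b$. Agent $c_i$ outputs its vertex in $Y^{i-1}$ or in $Y^i$. So the output is one of these two facets.

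In case (C), an alerted agent $b$ receives either the last position with colour $b$ or the position $\ell$. In both cases it outputs $Z_b$. An agent $b$ that is not alerted has found $W^2_{db}$ down. Hence $L_d$ is not loud, and $d$ has already mailed its notes. If $d\in C_b$, then $b$ obtains $Z_b$ from the dealer's note. If $d\notin C_b$, then $b$ outputs $Y^0_b$, which equals $Z_b$ by~\eqref{eq:valid} and the definition of $Z$.
\end{proof}

\subsection{Lifting lemma}

\begin{lemma}[Lifting]\label{lem:lift}
Let $e$ be a run of the hidden-dealer protocol with output $Y$. Let $B\subseteq A$ and $Y'\in T$ satisfy $Y'\sim_BY$. Then some run $e'$ has output $Y'$ and gives every member of $B$ the same view as $e$.
\end{lemma}

\begin{proof}
We may assume that $B\ne A$. Unprimed symbols refer to $e$. Put
\[
B_0=\{b\in A\mid C_b\subseteq B\}.
\]
Since $b\in C_b$, we have $B_0\subseteq B$. Among the sets $C_b$ with $b\notin B_0$ there is a smallest one, by Lemma~\ref{lem:timing}(2). Choose an agent $o\notin B$ in that set. Then
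\begin{equation}\label{eq:outsider}
o\in C_b\quad\Longleftrightarrow\quad b\notin B_0.
\end{equation}
The run $e'$ will have input $X'=\pi(Y')$ and the same rules as $e$. Only the tape of $o$ will change. Since $X'_B=X_B$, members of $B_0$ have the same base vertices for $X'$ as for $X$. By~\eqref{eq:outsider}, for $b\notin B_0$ and $h\in C_b$ we can give the note $\eta_{hb}$ any value in $Q$ by changing $\kappa^o_{hb}$.

\medskip\noindent
\textbf{Case 1:} \emph{$d$ completes, and either $L_d$ is loud or $d\in C_u$ for some $u\in B_0$.}

Here $Y=Z$. Change $r_o$ so that the plan becomes $(d,Y')$. This plan is valid for $X'$. That is clear if $L_d$ is loud. Otherwise, $d\notin C_b$ implies $C_b\subseteq C_u$, so $b\in B_0$ and $Y'_b=Y_b=Z_b=Y^0_b$.

Notes to an agent $b\in B_0$ keep their values, because their keys belong to $B$ and $Y'_b=Z_b$. Change the keys of $o$ so that all other notes also keep their values. Use the schedule of $e$. Every read and write is then as in $e$, and only the evaluations in Stage~3 can change. By Lemma~\ref{lem:correct}(C), they return $Y'$. Since $Y'_B=Y_B$, the views of $B$ are unchanged.

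\medskip\noindent
\textbf{Case 2:} \emph{Case 1 does not apply.}

We make $o$ the dealer. Its new pattern is
\[
L'_o=\{(j,b)\mid\text{in $e$, agent $b$ reads $W^j_{ob}$ and finds it down}\}.
\]
We claim that $L'_o$ is loud or that $Y_b=Y^0_b$ for all $b\in B_0$. Apply Lemma~\ref{lem:correct} to $e$. In case (A), $Y=Y^0$. In case (B), no second flag is read, so $L'_o$ is loud. In case (C), the pattern $L_d$ is not loud and $d\notin C_b$ for all $b\in B_0$, because Case~1 does not apply. Thus $Y_b=Z_b=Y^0_b$ for these $b$. This proves the claim.

Change $r_o$ so that the plan becomes $(o,Y')$. By the claim and~\eqref{eq:outsider}, this plan is valid for $X'$ with the pattern $L'_o$.

Let $b\in B_0$ and $h\in C_b$. If $h$ computes its notes in $e$, then $h$ completes, and so $h\ne d$ because Case~1 does not apply. Also $h\ne o$. Therefore $\eta_{hb}$ has plaintext $0$ under both plans and keeps its value. Change the keys of $o$ so that notes to agents outside $B_0$ also keep their values.

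Finally, let $\eta'_{ob}$ be the notes of $o$ under the new data. For each $b$ that reads $\Mail_{ob}$ in $e$, choose the pad $\rho'_{ob}$ so that $(\ell,\eta'_{ob})+\rho'_{ob}$ is the value read there. Schedule $e'$ in three parts:
\begin{enumerate}[label=(\roman*)]
\item all Stage~1 steps in the order of $e$, except that $o$ reads the rule registers last;
\item the whole of Stage~2 of $o$;
\item the Stage~2 steps of the other agents and all Stage~3 steps, in the order of $e$.
\end{enumerate}

Reads in Stage~1 concern only $\Enrol$, $\Theta$ and the rule registers. These do not depend on inputs or tapes and are not written in later stages. So in part (i), the rules and the sets $F_c$ are as in $e$, and agents other than $o$ read the same values. Agent $o$ sees all rules. In part (ii), no $\go$ register is set, so $o$ completes.

By induction on the steps, every read in part (iii) returns the same value as in $e$. Each flag and mailbox of $o$ is read at most once, and it holds the required value by the choice of pattern and pads. The registers $F_c$ and the other mailboxes are read after their Stage~1 writes in both runs. All remaining writes that can be read in part (iii) occur in the same order relative to those reads as in $e$. They write the same values, because the other agents' pads, patterns and computed notes are unchanged.

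Since the new dealer completes, the output is $Y'$ by Lemma~\ref{lem:correct}(C). Members of $B$ have the same inputs, tapes, reads and evaluation results as in $e$.
\end{proof}

\subsection{The computability theorem}

\begin{theorem}[Asynchronous computability with secrecy]\label{thm:main}
Let $n\ge2$ and $1\le t<n$. In the model of Section~\ref{sec:model}, a finite task has an exact $t$-resilient solution if and only if it has a $t$-resilient solution and all its fibres are strongly connected.
\end{theorem}

\begin{proof}
An exact solution outputs every facet of $T_X$ on input $X$, so $T_X$ is strongly connected by Proposition~\ref{prop:nec}. Conversely, under the two conditions, the hidden-dealer protocol is $t$-resilient and solves $T$ exactly by Lemmas~\ref{lem:correct} and~\ref{lem:lift}. Apply Corollary~\ref{cor:ideal}.
\end{proof}

\begin{remark}
The connectivity condition holds for set agreement when at least two distinct values may be chosen, and for approximate agreement on an integer interval with outputs at distance at most one. In both cases, move to a constant output and then between constant outputs, one agent at a time. It also holds for renaming with more than $n$ names, by Example~\ref{ex:cards}. So whenever one of these tasks is solvable, it is exactly solvable.
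\end{remark}

Exactness may be more than an application needs. Suppose that $I$ carries a simplicial secrecy model. We say that a task or protocol complex over $I$ \emph{keeps the secrets} if it satisfies (SN) when the neighborhoods are pulled back along the input map. Explicitly, for each of its facets with input $X$, each $U\in N_a(X_a)$ and each $b\ne a$, some facet with the same $b$-vertex has its input outside $U$.

\begin{corollary}[Solving a task while keeping given secrets]\label{cor:policy}
Let $1\le t<n$. A task $T$ over $I$ has a $t$-resilient solution that keeps the secrets if and only if some task $T'\subseteq T$ over $I$ keeps the secrets, has strongly connected fibres, and has a $t$-resilient solution.
\end{corollary}

\begin{proof}
Given such a protocol, let $T'$ be its set of outputs. Its fibres are strongly connected by Proposition~\ref{prop:nec}. It keeps the secrets because equal views give equal outputs. Conversely, solve $T'$ exactly and lift the witnesses for (SN).
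\end{proof}

\begin{corollary}[Attainable models]\label{cor:attain}
Let $1\le t<n$. A finite simplicial secrecy model, regarded as a task without inputs, has an exact $t$-resilient solution if and only if it is strongly connected. In that case there is a wait-free solution whose protocol complex satisfies the same formulas at corresponding facets.
\end{corollary}

\begin{proof}
Outputting a fixed facet is a wait-free solution. Apply Theorem~\ref{thm:main} and Proposition~\ref{prop:transfer}.
\end{proof}

\section{Probabilistic Secrecy and the Role of the Schedule}\label{sec:prob}

The lifting lemma changes the schedule, and it says nothing about how likely the alternative run is. We now require perfect probabilistic privacy under each fixed schedule. There are no inputs, and the tapes are independent and uniform. Let $\mu$ be a distribution with rational probabilities whose support is a finite complex $T$.

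\begin{definition}[Private sampling]\label{def:sampling}
A protocol \emph{samples $\mu$ $k$-privately} if the following hold for every fair schedule $\sigma$, fixed independently of the tapes.
\begin{enumerate}
\item The output $Y^\sigma$ has distribution $\mu$.
\item For $|B|\le k$, the joint view of $B$ is conditionally independent of $Y^\sigma$ given $Y^\sigma_B$.
\end{enumerate}
\end{definition}

\subsection{Large coalitions}

\begin{proposition}\label{prop:product}
Let $1\le t<n$ and $t+k\ge n$. If a $t$-resilient protocol samples $\mu$ $k$-privately, then $\mu$ is the product of its $n$ marginals.
\end{proposition}

\begin{proof}
Fix $B$ with $|B|=n-t\le k$, and put $H=A\setminus B$. Define
\[
f_\sigma(\omega_B,y)=\Pr[Y^\sigma_H=y\mid\omega_B].
\]
The tapes $\omega_B$ are part of the view of $B$, so privacy gives
\begin{equation}\label{eq:invariant}
f_\sigma(\omega_B,y)=\sum_x\Pr[Y^\sigma_B=x\mid\omega_B]\;\mu(Y_H=y\mid Y_B=x).
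\end{equation}
Suppose that $\sigma$ and $\sigma'$ are linked through the agent $a$. If $a\in B$, then $Y^\sigma_H=Y^{\sigma'}_H$, and $f_\sigma=f_{\sigma'}$ by definition. If $a\in H$, then $Y^\sigma_B=Y^{\sigma'}_B$, and $f_\sigma=f_{\sigma'}$ by~\eqref{eq:invariant}. By Lemma~\ref{lem:chain}, all the $f_\sigma$ are one function $f$.

For $b\in B$, take a schedule in which $b$ starts only after all other agents have halted on all tapes. It shows that $f$ does not depend on $\omega_b$. As this holds for each $b\in B$, we have $f(\omega_B,y)=\mu(Y_H=y)$.

Since $|H|=t$, there is also a schedule in which $B$ halts on all tapes before $H$ starts. There $Y_B$ is a function of $\omega_B$, and it takes every value $x$ of positive probability. Equation~\eqref{eq:invariant} now gives $\mu(Y_H=y\mid Y_B=x)=\mu(Y_H=y)$.

Thus every set of $n-t$ coordinates is independent of its complement. Sets with this property are closed under intersection: if $\mu$ factors across $B$ and across $B'$, then its marginal on $B$ factors across $B\cap B'$. Since $1\le n-t<n$, every singleton is an intersection of sets of size $n-t$. Hence $\mu$ is a product.
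\end{proof}

\subsection{Small coalitions}

The difficulty in the positive case is to obtain exactly the same joint distribution under every schedule, although no agent knows the schedule. Along a gallery, it is enough for each agent to make its own marginal exact.

\begin{proposition}\label{prop:sample}
If $t+k<n$ and $T$ is strongly connected, then some $t$-resilient protocol samples $\mu$ $k$-privately.
\end{proposition}

\begin{proof}
Choose a gallery $Y^0,\dots,Y^\ell$ in $T$, with $\ell\ge1$, that visits every facet. Let its $i$th step change at most the colour $c_i$. Choose positive rational weights $w_i$ with $\sum_{i:Y^i=Y}w_i=\mu(Y)$ for all $Y$, and put $\theta_i=\sum_{j<i}w_j$. Let $\mathcal C$ be the family of subsets of $A$ of size $k+1$, and let $s=|\mathcal C|$. Choose $\varepsilon>0$ and a common denominator $q$ of the weights such that
\begin{equation}\label{eq:small}
2\varepsilon s+1/q<\min_iw_i.
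\end{equation}
We describe an ideal protocol. For each $C\in\mathcal C$, every member of $C$ has an independent uniform share in $\mathbb Z_q$. Let $u_C\in\{0,\dots,q-1\}$ be the sum of these shares modulo $q$. The vector $u=(u_C)_{C\in\mathcal C}$ is uniform. It is independent of the tapes of any $k$ agents, since these miss a share of each $u_C$.

\emph{Approximate agreement.} Each agent enrols and waits until it has seen all members of some $C\in\mathcal C$ enrolled. This terminates because $n-t\ge k+1$. It takes the unit vector at the first such $C$ as its initial probability vector on $\mathcal C$. It then performs a fixed number of the usual averaging rounds: write the current vector in a fresh register, read the $n$ registers of this round, and take the mean of the vectors found.

The first vector written in a round has weight at least $1/n$ in every mean. So each round multiplies the $\ell_1$-diameter by at most $1-1/n$. After enough rounds, the final vectors $\lambda_a$ are within $\varepsilon$ of each other. They depend only on the schedule, and all members of all sets in the support of $\lambda_a$ are enrolled when $a$ obtains it.

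\emph{Ranks.} For a probability vector $\lambda$ with support $\mathcal S$, put $\Phi_\lambda(u)=\sum_C\lambda(C)u_C/q$. List the $q^{|\mathcal S|}$ possible restrictions of $u$ to $\mathcal S$ in non-decreasing order of $\Phi_\lambda$, breaking ties by a fixed rule. Let $R_\lambda(u)\in(0,1]$ be the position of the actual restriction, divided by $q^{|\mathcal S|}$. This position is uniform, so
\begin{equation}\label{eq:uniform}
\Pr[R_\lambda>\theta_i]=1-\theta_i.
\end{equation}

If $\|\lambda-\lambda'\|_1\le\varepsilon$, then $|\Phi_\lambda-\Phi_{\lambda'}|\le\varepsilon$ everywhere. Some coordinate of $\lambda'$ is at least $1/s$. Conditioning on the other coordinates of $u$ shows that $\Phi_{\lambda'}$ lies in any given interval of length $2\varepsilon$ with probability at most $2\varepsilon s+1/q$. Hence, for each fixed $u$,
\begin{equation}\label{eq:close}
R_\lambda(u)\le\Pr[\Phi_\lambda\le\Phi_\lambda(u)]\le\Pr[\Phi_{\lambda'}\le\Phi_{\lambda'}(u)+2\varepsilon]\le R_{\lambda'}(u)+2\varepsilon s+1/q.
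\end{equation}

\emph{Outputs.} Let $j_a$ be the largest $i\le\ell$ with $R_{\lambda_a}(u)>\theta_i$. Agent $a$ obtains the vertex $Y^{j_a}_a$ by one evaluation over the union of the sets in the support of $\lambda_a$, and outputs it.

By~\eqref{eq:small} and~\eqref{eq:close}, all the $j_a$ lie in $\{i-1,i\}$ for some $i\in\{1,\dots,\ell\}$. The joint output is therefore $Y^J$, where $J=j_{c_i}$. For every $r\in\{1,\dots,\ell\}$ we have
\[
J\ge r\quad\Longleftrightarrow\quad j_{c_r}\ge r.
\]
Indeed, both sides are true for $r<i$, both are false for $r>i$, and they coincide for $r=i$. Now fix the schedule, and with it all the $\lambda_a$. By~\eqref{eq:uniform}, $\Pr[J\ge r]=1-\theta_r$. Thus $J$ has distribution $(w_0,\dots,w_\ell)$, and the output has distribution $\mu$.

\emph{Privacy.} For a fixed schedule, the output is a function of $u$. For $|B|\le k$, the ideal view of $B$ is a function of its tapes and its outputs, and its tapes are independent of $u$. So the ideal protocol is $k$-private. By Lemma~\ref{lem:sealed}, the ordinary view of $B$ is independent of the output given the ideal view. Hence the ordinary protocol is $k$-private too.
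\end{proof}

\subsection{The dichotomy}

\begin{theorem}[Perfectly private sampling]\label{thm:prob}
Let $n\ge2$, $1\le t<n$ and $0\le k<n$, and let $\mu$ have finite support and rational probabilities. There is a $t$-resilient protocol that samples $\mu$ $k$-privately, in the sense of Definition~\ref{def:sampling}, if and only if one of the following holds:
\begin{enumerate}
\item $t+k<n$ and the support of $\mu$ is strongly connected;
\item $t+k\ge n$ and $\mu$ is a product distribution.
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity follows from Propositions~\ref{prop:nec} and~\ref{prop:product}. Sufficiency in the first case is Proposition~\ref{prop:sample}. In the second case, each agent samples its own marginal without communicating.
\end{proof}

\begin{example}[Dealing cards, concluded]
If the whole deck is dealt in Example~\ref{ex:cards}, no $1$-resilient solution can even produce all deals. If a card is left over, there is an exact wait-free solution. In that case, for $t\ge1$, the uniform deal can be sampled $t$-resiliently and $k$-privately precisely when $t+k<n$, since the hands are not independent.
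\end{example}

\section{Conclusion and Future Work}\label{sec:conclusion}

\subsection{Summary of the paper}

For honest-but-curious agents in read/write memory, with at least one possible crash, a solvable finite task can be solved with exactly its prescribed knowledge if and only if its fibres are strongly connected. This gives simplicial secrecy models an operational meaning that covers coalitions and failures. For sampling without inputs under schedules fixed in advance, the same geometric condition governs perfect probabilistic privacy when $t+k<n$. Beyond that threshold, no correlation can be created privately.

\subsection{Future directions}

One open problem is to extend Theorem~\ref{thm:prob} to tasks with inputs. The output distribution of any $n-t$ agents must then be independent of the remaining inputs, and this requirement has to be combined with the topological conditions for solvability.

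Another is to characterize exact solvability when agents receive every message addressed to them, or may deviate from the protocol. Lemma~\ref{lem:sealed} does not apply in those settings.

A last problem concerns cost. Our results are about computability, and the tables used for sealed evaluation are very large. We do not know whether standard tasks have exact solutions with polynomially many steps and registers.

\end{document}
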